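# Worst-Case Optimal Policies in Approximately Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximately replicable reinforcement learning algorithm (Karbasi et al., 2023) returns a randomized policy, whose value is guaranteed on average over the policy's own coin flips. We ask what it costs to require instead that *every* way of choosing among the supported actions be $\varepsilon$-optimal. We consider discounted MDPs with a generative model, $N$ state-action pairs and horizon $H=1/(1-\gamma)$. Two independent executions must be within total variation distance $\rho$ at every state. For $N\ge H$, we show that the minimax sample complexity is

$$\widetilde\Theta\left(\frac{NH^4}{\varepsilon^2\rho^2}\right).$$

The exponent of the horizon lies strictly between the $3$ of non-replicable learning and the $5$ of the soft-max approach. Adaptive sampling is necessary: for algorithms that sample all pairs equally often, the complexity is $\widetilde\Theta(NH^5/(\varepsilon^2\rho^2))$. Finally, we show that in turn-based games both lower bounds hold under the ordinary notion of optimality.

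## 1 Introduction

If a learned policy recommends several actions, is it safe to pick any one of them? The question is unavoidable for algorithms that replicate without a shared random seed. Karbasi et al. (2023) call an algorithm *approximately replicable* if two independent executions return nearly the same action distribution at every state. To achieve this, the algorithm has to spread its mass over actions that it cannot rank. In deployment, however, an operator may select among the recommended actions, or one action per state may be drawn once and then stored.

A guarantee on the expected value does not cover these uses. Consider a long corridor with a small cost per step. Walking right with probability $0.9$ in every cell is almost as good as always walking right. Yet if we draw one action per cell and keep it, two neighboring cells are likely to point at each other, and the agent never gets out.

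We call a policy *worst-case $\varepsilon$-optimal* if every policy that stays within its support is $\varepsilon$-optimal. For a single decision, this is the worst-case approximation property of the soft-max rules of Epasto et al. (2020), which Karbasi et al. suggest as an alternative to the exponential rule. Without replicability the property costs nothing, because a deterministic $\varepsilon$-optimal policy has it. We determine its cost under approximate replicability.

**Table 1: Sample Complexity of Worst-Case Optimal Policy Estimation for $N\ge H$.**

| Property | Sample Complexity | Source |
|---|---|---|
| Not replicable | $\widetilde\Theta(NH^3/\varepsilon^2)$ | Azar et al. (2013); Sidford et al. (2018) |
| Approximately replicable | $\widetilde\Theta(NH^4/(\varepsilon^2\rho^2))$ | Theorems 3.2 and 4.1 |
| Approximately replicable, uniform sampling | $\widetilde\Theta(NH^5/(\varepsilon^2\rho^2))$ | Proposition 3.1 and Theorem 4.1 |

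The corridor explains the lower bounds. A safe policy can randomize in only one cell, so two executions must agree on the location of that cell. Our algorithm routes a flow through the MDP and samples each pair roughly in proportion to the flow it carries. It solves a saddle-point problem that is designed so that the adaptive sampling does not affect the solution.

### 1.1 Related Works

**Replicability.** Impagliazzo et al. (2022) defined replicability with a shared seed, and Karbasi et al. (2023) and Eaton et al. (2023) brought it to reinforcement learning (RL). Hopkins, Liu, Ye and Yoshida (2025) obtained exactly replicable policies from $\widetilde O(|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(H)/(\varepsilon^2\rho^2))$ samples in finite-horizon MDPs. Hopkins, Impagliazzo and Ye (2025) study relaxations of replicability in PAC learning, and Hussing et al. (2026) study the divergence between independently trained policies in deep RL.

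The closest result to ours is the approximately replicable estimator of Karbasi et al., which uses $\widetilde O(NH^5/(\varepsilon^2\rho^2))$ samples. In total variation, we improve this bound by a factor of $H$ while strengthening the optimality guarantee.

**Sets of Actions.** Policies that offer a set of actions, all selections from which are near-optimal, were studied by Fard and Pineau (2011) for decision support. Their work does not address replicability.

**Techniques.** Regularizing the occupancy measure is a standard idea (Peters et al., 2010; Neu et al., 2017), as are total-variance bounds and variance bonuses (Azar et al., 2013, 2017). Our random weighting of samples resembles the Bayesian bootstrap (Rubin, 1981), though we use it to obtain a Poincaré inequality. We also rely on sharp generalization bounds for stable algorithms (Feldman and Vondrák, 2019; Bousquet et al., 2020), combined with Lipschitz extension from a good set as in Combes (2015). The lower bounds build on the coin argument of Impagliazzo et al. and Karbasi et al.

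## 2 Setting

### 2.1 Reinforcement Learning Setting

An MDP has a finite state space $\mathcal S$, action sets $\mathcal A^s$, known rewards $r(x)\in[0,1]$, and a discount factor $\gamma$. Here $x=(s,a)$ ranges over the $N=\sum_s|\mathcal A^s|$ state-action pairs. The transition distributions $P_x$ are unknown, and a *generative model* returns an independent draw from $P_x$ for any requested $x$. An algorithm *samples uniformly* if it draws equally many samples from every pair.

We write $H=1/(1-\gamma)$ and $P_xV=\sum_{s'}P_x(s')V(s')$. The optimal value function is $V^\star$, and $\sigma_x^2$ is the variance of $V^\star$ under $P_x$.

**Definition 2.1 (Worst-Case Optimal Policy).** A stationary randomized policy $\pi$ is *worst-case $\varepsilon$-optimal* if $\|V^\star-V^{\pi'}\|_\infty\le\varepsilon$ for every policy $\pi'$, possibly history-dependent, that only uses pairs with $\pi(s,a)>0$.

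### 2.2 Replicability

**Definition 2.2 (Approximate Replicability; Karbasi et al., 2023).** An algorithm is *$(\rho,\delta)$-approximately replicable* if, on every MDP, the outputs $\pi,\pi'$ of two independent executions satisfy

$$\mathbb P\Big\{\max_s d_{\mathrm{TV}}(\pi(s),\pi'(s))\ge\rho\Big\}\le\delta.$$

We call such an algorithm an *$(\varepsilon,\rho,\delta)$-estimator* if its output is also worst-case $\varepsilon$-optimal with probability at least $1-\delta$. Its sample complexity is the largest total number of draws it can make.

Throughout, $\varepsilon,\rho,\delta\in(0,1)$, and $\widetilde O$ hides powers of $\log(NH/(\varepsilon\rho\delta))$. Karbasi et al. also allow Rényi divergences in Definition 2.2. These are incompatible with worst-case optimality (Remark C.2).

## 3 Worst-Case Optimal Policy Estimation

### 3.1 A Soft-Max Baseline

We first record what the two-step method of Karbasi et al. achieves: estimate $Q^\star$, then apply a soft-max rule that discards poor actions. All proofs for this section are in Appendix B.

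**Proposition 3.1.** There is an $(\varepsilon,\rho,\delta)$-estimator that samples uniformly and has sample complexity $\widetilde O(NH^5/(\varepsilon^2\rho^2))$.

### 3.2 An Optimal Upper Bound on the Sample Complexity

Our algorithm injects about $|\mathcal A^s|$ units of flow at each state $s$, so the total discounted flow is $O(NH)$. Each pair receives a small reward bonus that decreases with the logarithm of its flow, and the flow uses only actions that are optimal for the modified rewards. This makes the support safe. The decreasing bonus also damps the response to noise, so that $\widetilde O(H^3/(\varepsilon^2\rho^2))$ samples per unit of flow suffice. Two devices make this plan work.

**Blends.** A function of many discrete samples need not concentrate, even if it is Lipschitz in the Euclidean norm. We therefore make the samples continuous. A *blend* from $P_x$ is the random measure

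$$\nu=\tfrac{1+\cos\vartheta}{2}\,\delta_{z}+\tfrac{1-\cos\vartheta}{2}\,\delta_{z'},$$

where $z,z'\sim P_x$, the angle $\vartheta$ is uniform on $[0,\pi]$, and all three are independent. Note that $4\operatorname{Var}_\nu(V)=\sin^2\vartheta\,(V(z)-V(z'))^2$. Hence $\nu V$ and $4\operatorname{Var}_\nu(V)$ are unbiased estimates of the mean and variance of $V$ under $P_x$.

**Arcs.** Two executions may choose different sample sizes, which could bias their outputs differently. We therefore split each pair into parallel *arcs* with fixed, geometrically growing sample sizes. The output is defined in terms of all the arcs, but can be computed without looking at the unused ones.

Assume $\gamma\ge3/4$, since otherwise Proposition 3.1 already gives the desired bound. For large absolute constants $C_1$ and then $C_2$, set

$$J=\lceil\log_2(4NH)\rceil,\qquad \kappa=\frac{\varepsilon}{10^5J^2H^2},\qquad T=\Big\lceil\frac{600N}{\kappa}\Big\rceil,$$

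$$L=C_1\log\frac{NH}{\varepsilon\rho\delta},\qquad k=\Big\lceil\frac{C_2L^2}{\kappa^2H\rho^2}\Big\rceil .$$

An arc is $i=(x,j)$, where $x=(s,a)$ and $0\le j\le J$. It has weight $w_i=2^j$ and its own $n_i=k(w_i+\lceil H\rceil)$ independent blends $\nu_l$ from $P_x$. Define

$$\widehat P_iV=\frac1{n_i}\sum_l\nu_lV,\qquad \widehat\sigma_i^2(V)=\frac4{n_i}\sum_l\operatorname{Var}_{\nu_l}(V),\qquad \tau_i(V)=\kappa\big(H+\widehat\sigma_i^2(V)\big),$$

$$A_i(V)=r(x)+\gamma\widehat P_iV-V(s),\qquad \phi_i(y)=(4J-j)y-\tfrac12y^2 .$$

Let $\Lambda(V)=\sum_s|\mathcal A^s|\big(V(s)+V(s)^2/(4H)\big)$. For $t\in(0,1]$, consider

$$\mathcal L_t(V,y)=t\Lambda(V)+\sum_iw_i\big[y_iA_i(V)+\phi_i(y_i)\,\tau_i(V)\big]$$

on the box $V(s)\in[0,2H]$, $y_i\in[0,3J]$. This function is strongly convex in $V$ and strongly concave in $y$, so it has a unique saddle point. The *flow* on arc $i$ is $d_i=w_iy_i$.

> **Algorithm 1: Worst-Case Optimal Policy Estimation**
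>
> 1. *Open* every arc $(x,0)$, that is, draw its blends.
> 2. For $t=1/T,2/T,\dots,1$:
>    - Compute the saddle point of $\mathcal L_t$ with $y_i$ fixed to $0$ on unopened arcs.
>    - Open every unopened arc $(x,j+1)$ for which $y_{(x,j)}\ge1/2$. If this would bring the total above $10^4kJNH$ samples, stop and return an arbitrary policy.
> 3. Return $\pi(s,a)\propto\sum_j d_{((s,a),j)}$, using the last saddle point.

**Theorem 3.2.** Algorithm 1 is an $(\varepsilon,\rho,\delta)$-estimator with sample complexity $\widetilde O(NH^4/(\varepsilon^2\rho^2))$.

The algorithm can be implemented in polynomial time (Remark B.6).

## 4 Lower Bounds

In a corridor of length $K\le H/4$, a worst-case optimal policy must go left up to some cell and right after it. We place a reward of unknown value at the right end. Changing this value by $O(\varepsilon)$ forces the dividing cell across the whole corridor. Replicating the policy therefore requires estimating the value to within about $\varepsilon\rho/K$. An MDP with $N$ pairs can hold $\Theta(N/K)$ such corridors. The proofs are in Appendix C.

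**Theorem 4.1.** Let $\delta\le0.1$, and let $N,H$ exceed an absolute constant. Every $(\varepsilon,\rho,\delta)$-estimator has sample complexity

$$\Omega\left(\frac{NH^3\min\{N,H\}}{\varepsilon^2\rho^2}\right).$$

If it samples uniformly, its sample complexity is

$$\Omega\left(\frac{NH^3\min\{N,H\}^2}{\varepsilon^2\rho^2}\right).$$

Both bounds hold for MDPs with at most two actions per state.

An opponent can impose the same constraint. In a *turn-based game*, some states belong to a minimizing player. A stationary strategy of the maximizer is $\varepsilon$-optimal if, from every state and against every opponent, its expected return is at least the value of the game minus $\varepsilon$. Without replicability, $\widetilde O(NH^3/\varepsilon^2)$ samples suffice to find one (Sidford et al., 2020).

**Theorem 4.2.** Under the assumptions of Theorem 4.1, and for $\rho<1/3$, both bounds hold for every $(\rho,\delta)$-approximately replicable algorithm that returns an $\varepsilon$-optimal strategy in turn-based games with probability at least $1-\delta$.

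## 5 Conclusion

When every supported action has to be safe and $N\ge H$, approximate replicability costs exactly one extra power of the horizon, and two under uniform sampling. Our bounds for general estimators differ by a factor of $H/N$ when $N<H$, and we have not proved a matching upper bound for games. Theorem 4.1 uses worst-case optimality in an essential way and makes no claim about ordinary optimality in MDPs.

## A Omitted Preliminaries

**Lemma A.1 (Concentration for Blends).** Let $f$ be a function of finitely many independent blends, viewed as measures. Suppose that for every choice of the sampled states, $f$ is Lipschitz in the angles, with $\|\nabla_\vartheta f\|_2\le G$ almost everywhere. Then $\mathbb P\{|f-\mathbb Ef|>6GL\}\le4e^{-L}$.

*Proof.* First consider one blend, and let $R=\int_0^\pi|\partial_\vartheta f|\,d\vartheta$. Both $|f(\nu)-f(\delta_z)|$ and $|f(\delta_z)-f(\delta_{z'})|$ are at most $R$. The second bound gives $\operatorname{Var}f(\delta_z)\le\mathbb ER^2/2$, so

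$$\operatorname{Var}f\le2\,\mathbb ER^2+2\operatorname{Var}f(\delta_z)\le3\,\mathbb ER^2\le30\,\mathbb E(\partial_\vartheta f)^2 .$$

By the Efron–Stein inequality, $\operatorname{Var}f\le30\,\mathbb E\|\nabla_\vartheta f\|_2^2$ for any number of blends.

We conclude as in Aida and Stroock (1994). Let $M(\lambda)=\mathbb Ee^{\lambda(f-\mathbb Ef)}$. Applying the variance bound to $e^{\lambda f/2}$ gives $(1-7.5\lambda^2G^2)M(\lambda)\le M(\lambda/2)^2$. Iterating from $\lambda=\pm1/(6G)$ yields $M(\lambda)\le\prod_{m\ge0}(1-4^{-m-1})^{-2^m}<2$. Markov's inequality completes the proof. ∎

**Theorem A.2 (Bousquet et al., 2020).** Let $X=(X_1,\dots,X_n)$ be i.i.d., with $n\ge2$. Let $\ell(X,\cdot)$ be a function with $|\ell|\le M$ that changes by at most $\beta$ at every point when one $X_l$ is replaced. For $L\ge1$, with probability at least $1-e^{-L}$,

$$\Big|\frac1n\sum_l\ell(X,X_l)-\mathbb E_{X'}\ell(X,X')\Big|\le C\Big(\beta L\log n+M\sqrt{L/n}\Big),$$

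where $X'$ is an independent copy of $X_1$ and $C$ is an absolute constant.

The next lemma expresses the total-variance bound through a potential. Put

$$\tau_x=\kappa(H+\sigma_x^2),\qquad \Psi=\kappa\big(4H^2-(H-V^\star)^2\big)\in[0,4\kappa H^2]^{\mathcal S}.$$

**Lemma A.3.** For every $x=(s,a)$, we have $\Psi(s)-\gamma P_x\Psi\ge\kappa(H+\gamma\sigma_x^2)\ge\frac34\tau_x$.

*Proof.* Let $W=H-V^\star$, which takes values in $[0,H]$. Since $V^\star(s)\ge\gamma P_xV^\star$, we have $W(s)\le1+\gamma P_xW$. Hence

$$W(s)^2\le3H+\gamma(P_xW)^2=3H+\gamma P_x(W^2)-\gamma\sigma_x^2.$$

Substitute this into $\Psi(s)-\gamma P_x\Psi=\kappa\big(4H-W(s)^2+\gamma P_x(W^2)\big)$. ∎

## B Omitted Details from Section 3

### B.1 Proof of Proposition 3.1

Let $\lambda=2H\log(2N)/\varepsilon$ and $\xi=\rho/(30\lambda)$. By Azar et al. (2013), $\widetilde O(H^3/\xi^2)$ samples per pair give an estimate with $\|\widehat Q-Q^\star\|_\infty\le\xi$, with probability at least $1-\delta/2$. At state $s$, return probabilities proportional to

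$$g_a=\Big(e^{\lambda(\widehat Q(s,a)-\max_b\widehat Q(s,b))}-\tfrac1{2|\mathcal A^s|}\Big)_+ .$$

Every supported action satisfies $V^\star(s)-Q^\star(s,a)\le\log(2N)/\lambda+2\xi\le\varepsilon/H$, which gives worst-case $\varepsilon$-optimality.

For two accurate executions, $|g_a-g_a'|\le(e^{4\lambda\xi}-1)(g_a+1/(2|\mathcal A^s|))$. Since $\|g\|_1\ge1/2$, this gives $\|g-g'\|_1<\rho\|g\|_1$. Replicability follows from the following inequality, valid for all nonzero nonnegative vectors:

$$d_{\mathrm{TV}}\Big(\frac g{\|g\|_1},\frac{g'}{\|g'\|_1}\Big)\le\frac{\|g-g'\|_1}{\max\{\|g\|_1,\|g'\|_1\}}.\tag{1}$$

To see (1), suppose $\|g\|_1\ge\|g'\|_1$ and bound each positive difference of probabilities by $(g_a-g'_a)_+/\|g\|_1$. ∎

### B.2 The Saddle Point

For the analysis, we draw the blends of all arcs in advance and study the saddle point of the full function $\mathcal L_t$. We show in Appendix B.5 that Algorithm 1 finds it.

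For $y\in[0,3J]$, we have

$$\tfrac12y^2\le\phi_i(y)\le4Jy,\qquad0\le\phi_i'(y)\le4J .$$

We also use the following fact.

**(P)** For a blend $\nu$, a number $c\in[0,4J]$ and $V$ in the box, the gradient of $\gamma\,\nu V+4c\kappa\operatorname{Var}_\nu(V)$ is $\gamma$ times a probability vector.

Indeed, its entries are $\nu(z)\big(\gamma+8c\kappa(V(z)-\nu V)\big)\ge0$, and they sum to $\gamma$. By averaging, (P) also holds for $\gamma\widehat P_iV+c\,\tau_i(V)$.

Maximizing over $y$ shows that, at the saddle point, $y_i$ is the projection onto $[0,3J]$ of

$$u_i=A_i(V)/\tau_i(V)+4J-j .$$

We call the saddle point *uncapped* if $y_i<3J$ for all $i$. Let $d(s)$ denote the total flow on the arcs of state $s$.

**Lemma B.1.** For every realization of the blends, $d(s)\ge t|\mathcal A^s|$ and $\sum_id_i\le2tNH$. If the saddle point is uncapped, then

$$V(s)=\max_{i\text{ at }s}\big[r(x)+\gamma\widehat P_iV+\phi_i'(y_i)\tau_i(V)\big].\tag{2}$$

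*Proof.* Apply (P) with $c=\phi_i(y_i)/y_i$ to the arcs with $y_i>0$. There are probability vectors $q_i$ such that

$$\frac{\partial\mathcal L_t}{\partial V(s)}=t|\mathcal A^s|\Big(1+\frac{V(s)}{2H}\Big)-d(s)+\gamma\sum_id_iq_i(s).$$

If $V(s)=2H$, then $A_i\le-1$ on the arcs of $s$. Since $\tau_i\le5\kappa H^2$, we get $u_i<0$ and $d(s)=0$. The derivative is then positive, contradicting minimality. So all the derivatives are nonnegative, and summing them gives $\sum_id_i\le2tNH$.

If $V(s)=0$, then $A_i\ge0$ on the arcs of $s$. An arc of level $J$ then carries flow $3J\cdot2^J>2NH$, which is impossible. Thus all the derivatives vanish, and $d(s)\ge t|\mathcal A^s|$.

In the uncapped case, $A_i+\phi_i'(y_i)\tau_i=\tau_i(u_i-y_i)\le0$, with equality when $y_i>0$. Every state has an arc with $y_i>0$, which proves (2). ∎

**Lemma B.2 (Perturbation).** Let $(V,y)$ be the saddle point of $\mathcal L=\mathcal L_t$. Let $(V',y')=(V+\Delta V,y+\Delta y)$ be the saddle point of another function $\mathcal L'$ on the same box, and let $D=\mathcal L-\mathcal L'$. Define

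$$\mathcal E=\frac12\sum_iw_i\tau_i(V)\Delta y_i^2+\kappa\sum_iw_i\phi_i(y_i)\widehat\sigma_i^2(\Delta V)+\frac t{4H}\|\Delta V\|_2^2 .$$

Then $\mathcal E\le D(V',y)-D(V,y')$.

*Proof.* The function $\mathcal L$ is quadratic in each argument separately, so first-order optimality gives $\mathcal E\le\mathcal L(V',y)-\mathcal L(V,y')$. The saddle property of $(V',y')$ gives $\mathcal L'(V',y)\le\mathcal L'(V,y')$. Combine the two inequalities. ∎

### B.3 Stability

**Lemma B.3.** With probability at least $1-\delta/4$, the saddle point of $\mathcal L_1$ satisfies $|y_i-\mathbb Ey_i|\le\rho/20$ for every arc $i$.

*Proof.* Fix the sampled states and move the vector of angles by $h$. In this proof, implied constants may depend on everything except $h$. We have $\nabla D=O(\|h\|_2)$, so Lemma B.2 gives $\|(\Delta V,\Delta y)\|_2=O(\|h\|_2)$. Thus the saddle point is Lipschitz in the angles.

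For a blend $l$ of arc $i$, put $v_l=V(z_l)-V(z_l')$. Then

$$\frac{\partial\mathcal L_1}{\partial\vartheta_l}=\frac{w_i}{n_i}\sin\vartheta_l\Big[-\frac\gamma2y_iv_l+2\kappa\phi_i(y_i)\cos\vartheta_l\,v_l^2\Big].$$

Since $|v_l|\le2H$ and $32J\kappa H\le1/2$, the derivative of the bracket has absolute value at most $y_i$ in $v_l$, and at most $|v_l|$ in $y_i$. A Taylor expansion in Lemma B.2 gives

$$\mathcal E\le\sum_{i,l}|h_l|\,\frac{w_i}{n_i}\sin\vartheta_l\big(y_i|\Delta v_l|+|v_l||\Delta y_i|\big)+O(\|h\|_2^3).$$

The sum of the squared coefficients of the $|h_l|$ is at most

$$2\sum_i\frac{w_i^2}{n_i}\Big(y_i^2\widehat\sigma_i^2(\Delta V)+\widehat\sigma_i^2(V)\Delta y_i^2\Big)\le\frac{4\mathcal E}{k\kappa}.$$

Here we used $w_i/n_i\le1/k$, $y_i^2\le2\phi_i(y_i)$ and $\widehat\sigma_i^2\le\tau_i/\kappa$. By Cauchy–Schwarz, $\limsup_{h\to0}\mathcal E/\|h\|_2^2\le4/(k\kappa)$.

Since $\mathcal E\ge\kappa H\Delta y_i^2/2$, it follows that almost everywhere

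$$\|\nabla_\vartheta y_i\|_2^2\le\frac8{k\kappa^2H}\le\frac{8\rho^2}{C_2L^2}.$$

The saddle point depends on the blends only as measures, so Lemma A.1 applies. A union bound over the arcs completes the proof. ∎

The next bound will let us control $(\widehat P_i-P_x)V$, even though $V$ depends on the blends of arc $i$.

**Lemma B.4.** Fix $t$. Suppose two data sets differ only in $m$ blends of one arc $i$, and both saddle points are uncapped. Then $\|\Delta V\|_\infty\le11H^2m/k$.

*Proof.* Write $\omega=m/n_i$, $w=w_i$ and $b=\|\Delta V\|_\infty$. By (P), $D$ is $6J\omega w$-Lipschitz in $V$ for the sup norm. Its derivative in $y_i$ has absolute value at most $\omega w(2H+16J\kappa H^2)\le3H\omega w$. Lemma B.2 and the AM–GM inequality give

$$\mathcal E\le6J\omega wb+3H\omega w|\Delta y_i|\le6J\omega wb+\frac{\mathcal E}2+\frac{9H\omega^2w}{\kappa}.$$

Next compare the two instances of (2), changing first $y$, then $V$, then the data. By (P),

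$$b\le\max_{i'}\tau_{i'}(V)|\Delta y_{i'}|+\gamma b+3H\omega\le\sqrt{10\kappa H^2\mathcal E}+\gamma b+3H\omega .$$

Combining the two displays,

$$b^2\le20\kappa H^4\mathcal E+18H^4\omega^2\le240J\kappa H^4\omega wb+378H^5\omega^2w .$$

Since $240J\kappa H^2\le1$, we obtain $b\le H^2\omega(w+20\sqrt{Hw})\le11H^2\omega(w+H)\le11H^2m/k$. ∎

### B.4 Accuracy

Let $\varepsilon_0=32J\kappa H^2$, and let $(V^t,y^t)$ be the saddle point of $\mathcal L_t$. For consecutive grid points $t$ and $t'=t+1/T$, Lemma B.2 gives

$$\frac{\kappa H}2\sum_iw_i(y_i^{t'}-y_i^t)^2\le\frac{\Lambda(V^t)-\Lambda(V^{t'})}T.\tag{3}$$

Since $0\le\Lambda\le3NH$, inequality (3) and Lemma B.1 imply

$$\|y^{t'}-y^t\|_\infty\le0.1,\qquad\|y^{1/T}\|_\infty\le0.1 .\tag{4}$$

**Lemma B.5.** With probability at least $1-\delta/4$, the following hold at every grid point $t$, for every arc $i=(x,j)$ with $x=(s,a)$:

1. $\|V^t-V^\star\|_\infty\le\varepsilon_0$.
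2. $y_i^t\le2J$.
3. If $y_i^t>0$, then $r(x)+\gamma P_xV^t-V^t(s)\ge-(4J+1)\tau_x$.
4. If $y_i^t>0$ and $j\ge1$, then $y^t_{(x,j-1)}\ge3/4$.

*Proof.* **The good event.** We first require, for every arc, that

$$|(\widehat P_i-P_x)V^\star|\le\frac{\tau_x}{100},\qquad|\widehat\sigma_i^2(V^\star)-\sigma_x^2|\le\frac H{100J},\qquad|(\widehat P_i-P_x)\Psi|\le\frac{\kappa H}4 .\tag{5}$$

The first bound follows from Bernstein's inequality, because $\nu V^\star\in[0,H]$ has variance at most $\sigma_x^2$ and $\tau_x\ge\max\{2\kappa\sqrt H\sigma_x,\kappa H\}$. The other two follow from Hoeffding's inequality. Each fails with probability at most $2e^{-L}$.

Now fix a grid point $t$, an arc $i$, and the blends of all other arcs. Let $\mathcal U$ be the set of data for arc $i$ on which the saddle point is uncapped and satisfies item 1. By Lemma B.4, each coordinate $g$ of $V^t-V^\star$ is $\beta$-Lipschitz on $\mathcal U$ in the Hamming distance, with $\beta=11H^2/k$.

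If $\mathcal U$ is nonempty, extend $g$ to all data $X$ by $\inf_{X'\in\mathcal U}\big(g(X')+\beta\,d_{\mathrm{Ham}}(X,X')\big)$, truncated to $[-\varepsilon_0,\varepsilon_0]$. The extension $\widetilde g_X$ is still $\beta$-Lipschitz. It is measurable because it is semialgebraic in the cosines of the angles.

Apply Theorem A.2 to $\ell(X,\nu)=\nu\widetilde g_X$. By the choice of $k$, the resulting error is at most $\kappa H/100$. So, except with probability $e^{-L}$,

$$\text{uncapped and item 1}\ \Longrightarrow\ |(\widehat P_i-P_x)(V^t-V^\star)|\le\tau_x/100 .\tag{6}$$

By a union bound, (5) and (6) hold for all $i$ and $t$ with probability at least $1-\delta/4$. We work on this event.

The function $\sqrt{H+\widehat\sigma_i^2(\cdot)}$ is $2$-Lipschitz in the sup norm and is at least $2$. Hence (5) implies

$$\|U-V^\star\|_\infty\le\varepsilon_0\ \Longrightarrow\ |\tau_i(U)-\tau_x|\le\frac{\tau_x}{40J}.\tag{7}$$

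Together with Lemma A.3, (5) also gives $\Psi(s)-\gamma\widehat P_i\Psi\ge\frac34\tau_x$.

**Induction on the grid.** By (4) and item 2 at the preceding grid point, if there is one, the current saddle point $(V,y)$ is uncapped. Thus (2) holds.

Let $V^+=V^\star+8J\Psi$, which lies in the box and is within $\varepsilon_0$ of $V^\star$. For every arc,

$$r(x)+\gamma\widehat P_iV^++\phi_i'(y_i)\tau_i(V^+)\le V^+(s)+(0.01-6J+4J+0.1)\tau_x\le V^+(s).$$

By (2) and (P), $\max(V-V^+)\le\gamma\max(V-V^+)$, so $V\le V^+$.

Let $V^-=V^\star-\Psi$. On an arc of an optimal action, $V^-(s)\le r(x)+\gamma\widehat P_iV^-$, whereas (2) gives $V(s)\ge r(x)+\gamma\widehat P_iV$. Thus $V\ge V^-$, and item 1 follows.

Define $u_x=4J+\big(r(x)+\gamma P_xV-V(s)\big)/\tau_x$. By (5), (6) and (7), every arc $i=(x,j)$ satisfies

$$u_i=\lambda_i(u_x-j+e_i),\qquad\lambda_i\in[0.99,1.01],\quad|e_i|\le0.12 .$$

Lemma B.1 gives $y_{(x,J)}\le2NH/2^J\le1/2$. Hence $u_x\le J+1$, and so $u_i\le2J$ for every $j$. This is item 2.

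If $y_i>0$, then $u_x-j>-0.12$, which gives item 3. For $j\ge1$ it also gives $u_{(x,j-1)}\ge0.99\cdot0.76>3/4$, which is item 4. ∎

### B.5 Proof of Theorem 3.2

We work on the event of Lemma B.5.

**The algorithm finds the full saddle point.** At $t=1/T$, item 4 and (4) show that only arcs of level $0$ carry flow. Suppose that an arc $(x,j)$ with $j\ge1$ carries flow at a later grid point. Then $y_{(x,j-1)}\ge0.65$ at the preceding one, so by induction $(x,j)$ is already open. The full saddle point is therefore feasible for the restricted problem, and by uniqueness it is the point that the algorithm computes.

**The budget is not exceeded.** Apply Cauchy–Schwarz, sum (3) over the grid, and use item 1. Since $\Lambda$ is $2N$-Lipschitz in the sup norm,

$$\sum_iw_i\max_t\big(y_i^t-y_i^{1/T}\big)^2\le\frac{2\big(\Lambda(V^{1/T})-\Lambda(V^1)\big)}{\kappa H}\le\frac{8N\varepsilon_0}{\kappa H}=256JNH .$$

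An arc that ever reaches $y_i\ge1/2$ contributes at least $0.16w_i$ to the left side. The open arcs therefore have total weight at most $N+3200JNH$. Each blend takes two samples, so the number of samples is at most

$$2k\big(N+3200JNH+N(J+1)\lceil H\rceil\big)\le10^4kJNH=\widetilde O\Big(\frac{NH^4}{\varepsilon^2\rho^2}\Big).$$

**Worst-case optimality.** Let $U=V^1-8J\Psi$. By item 3 and Lemma A.3, every supported pair $x=(s,a)$ satisfies

$$r(x)+\gamma P_xU-U(s)\ge(6J-4J-1)\tau_x\ge0 .$$

Sum this inequality, with discounts, along any policy that stays within the support. The value of that policy is at least $U\ge V^\star-2\varepsilon_0\ge V^\star-\varepsilon$.

**Replicability.** With probability at least $1-\delta$, Lemmas B.3 and B.5 hold in both executions. Then $\|y-y'\|_\infty\le\rho/10$ at $t=1$. By item 4 and Lemma B.1, the arcs of $s$ that carry flow have total weight at most $|\mathcal A^s|+\frac83d(s)\le4d(s)$. The same holds in the second execution, so

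$$\sum_{i\text{ at }s}|d_i-d_i'|\le\frac\rho{10}\cdot4\big(d(s)+d'(s)\big)\le0.8\rho\max\{d(s),d'(s)\}.$$

By (1), $d_{\mathrm{TV}}(\pi(s),\pi'(s))\le0.8\rho$ at every state. ∎

**Remark B.6 (Running Time).** Each of the $T$ problems is strongly convex–strongly concave on a box, with polynomially bounded condition number. Projected gradient descent–ascent therefore finds $\widetilde y$ with $\|\widetilde y-y\|_\infty\le\xi=\rho/(10^3\,2^J)$ in polynomial time. The opening rule and the budget both tolerate this error. Using $(\widetilde y_i-\xi)_+$ in the last step can only shrink the support, and by (1) it moves each $\pi(s)$ by at most $\rho/250$.

## C Omitted Details from Section 4

### C.1 The Coin Problem

We extend the derivative argument of Impagliazzo et al. (2022) to real-valued outputs and adaptive sampling.

**Lemma C.1.** An algorithm flips a coin of bias $p\in I=[p_-,p_+]$ a bounded number of times, $n(p)$ times in expectation, and outputs $Z\in\mathbb R$. Let $R\ge2\eta>0$, and suppose that:

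1. $\mathbb P_{p_-}\{Z\le0\}\ge0.9$ and $\mathbb P_{p_+}\{Z\ge R\}\ge0.9$.
2. For every $p\in I$, two independent outputs satisfy $\mathbb P_p\{|Z-Z'|>\eta\}\le0.3$.
3. $p(1-p)\ge\zeta>0$ on $I$.

Then the average of $n(p)$ over $I$ is at least $\zeta\,\big(R/(10\eta|I|)\big)^2$.

*Proof.* Let $M=\lceil R/\eta\rceil-1\ge R/(2\eta)$, and let $h_m(p)=\mathbb P_p\{Z>m\eta\}$ for $0\le m\le M$. Each $h_m$ is a polynomial that goes from at most $0.1$ at $p_-$ to at least $0.9$ at $p_+$. The derivative of the log-likelihood of the flips is a stopped martingale with second moment $n(p)/(p(1-p))$. By Cauchy–Schwarz, $|h_m'(p)|\le\sqrt{n(p)/\zeta}$.

Let $p_m$ be the first point where $h_m=1/2$. Since $h_{m+1}\le h_m$, we have $p_m\le p_{m+1}$. Assumption 2 at $p_m$ gives $2\cdot\frac12\cdot h_{m+1}(p_m)\le0.3$, so $h_{m+1}$ rises by at least $0.2$ on $[p_m,p_{m+1}]$. Summing over $m$,

$$\int_I\sqrt{n(p)/\zeta}\,dp\ge0.2M\ge\frac R{10\eta}.$$

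Jensen's inequality completes the proof. ∎

Both constructions below use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ halves all value gaps, so it suffices to treat such rewards with $\varepsilon\le2$.

A *coin state* pays $1$ and returns to itself with probability $p$. Otherwise it moves to an absorbing state that pays $-1$ per step. Its value is

$$v(p)=\frac2{1-\gamma p}-H.$$

Let $I$ be the interval on which $v$ ranges over $[-10\varepsilon,10\varepsilon]$. For $H\ge100$, the identity $1-\gamma p=2/(H+v)$ gives $|I|\le50\varepsilon/H^2$, as well as $p\ge1/2$ and $1-p\ge0.6/H$ on $I$. The conclusion of Lemma C.1 thus becomes

$$\frac1{|I|}\int_In(p)\,dp=\Omega\Big(\frac{R^2H^3}{\eta^2\varepsilon^2}\Big).\tag{8}$$

Call $q\in[0,1]^K$ a *threshold sequence* if $q_i>0$ implies $q_{i+1}=1$. If two threshold sequences differ by less than $b\le1$ in every coordinate, then their sums differ by at most $2b$. Indeed, each has at most one fractional coordinate, and they must agree wherever both are integral.

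### C.2 Proof of Theorem 4.1

Let $K=\lfloor\min\{N,H\}/4\rfloor$ and $c=\varepsilon/K$. A *corridor* has cells $1,\dots,K$. Each cell has two deterministic actions, left and right, both with reward $-c$. Moving left from cell $1$ leads to an absorbing state with reward $0$. Moving right from cell $K$ leads to a coin state. Always moving left shows that $V^\star\ge-\varepsilon$ in every cell.

Let $\pi$ be worst-case $\varepsilon$-optimal, let $q_i=\pi(i,\text{right})$, and let $Z=\sum_iq_i$.

- If $q_i>0$ and $q_{i+1}<1$, the support allows moving between the two cells forever. This has value $-cH\le-4\varepsilon$, which is not allowed. So $q$ is a threshold sequence.
- If $v=-10\varepsilon$, moving right from cell $K$ has value below $-2\varepsilon$. So $q_K=0$ and $Z=0$.
- If $v=10\varepsilon$, then $V^\star(1)\ge10\varepsilon\gamma^K-\varepsilon>\varepsilon$, whereas moving left from cell $1$ has negative value. So $q_1=1$ and $Z=K$.

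With probability at least $1-3\delta\ge0.7$, two executions are both correct and are within distance less than $\rho$ at every state. In that case $|Z-Z'|\le2\rho$. Lemma C.1 therefore applies with $R=K$ and $\eta=2\rho$.

Now take $\lfloor N/(2K+3)\rfloor$ disjoint corridors, padded with absorbing states to have exactly $N$ pairs. Draw their biases independently and uniformly from $I$. Condition on all biases but one and apply (8), treating the other coins as internal randomness. Each coin state is sampled $\Omega(K^2H^3/(\varepsilon^2\rho^2))$ times in expectation.

Summing over the corridors gives the first bound. Under uniform sampling, each of the $N$ pairs is sampled this often, which gives the second. ∎

**Remark C.2 (Rényi Divergence).** For any algorithm with bounded sample size that is worst-case $\varepsilon$-optimal with probability at least $0.9$, the probability of $q_1>0$ passes continuously from at most $0.1$ to at least $0.9$ along $I$. Where it equals $1/2$, the first execution supports this action and the second does not with probability $1/4$. On that event, every Rényi divergence of order at least $1$ between the two policies is infinite at cell $1$.

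### C.3 Proof of Theorem 4.2

Let $K$ be the largest multiple of $8$ that is at most $\min\{N,H\}/100$, and let $c=8\varepsilon/K$. In each cell, the maximizer now *proposes* a direction, with reward $0$. In the next step, the minimizer either accepts the move, with reward $-c$, or keeps the play in the same cell, with reward $0$. Such a corridor has $6K+3$ pairs. Always proposing left guarantees $-8\varepsilon$, so an $\varepsilon$-optimal strategy guarantees $-9\varepsilon$ in every cell.

Fix such a strategy, and let $q_i$ be its probability of proposing right in cell $i$. Let $\bar q_i$ be the projection of $3q_i-1$ onto $[0,1]$, and let $Z=\sum_i\bar q_i$.

- Suppose $q_i\ge1/3$ and $q_{i+1}\le2/3$. By accepting only moves between these two cells, the minimizer holds the value to at most $-c\gamma/(3(1-\gamma^2))\le-cH/7<-9\varepsilon$. So $q_i\ge1/3$ implies $q_{i+1}>2/3$, and $\bar q$ is a threshold sequence.
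- Suppose $v=-10\varepsilon$ and $q_K\ge1/3$. By accepting only right, the minimizer reaches the coin state from cell $K$ in at most $6$ steps in expectation. The value is at most $-10\varepsilon(1-6/H)<-9\varepsilon$. So $q_K<1/3$ and $Z=0$.
- Suppose $v=10\varepsilon$, and let $i=7K/8$. Always proposing right guarantees $-c(K/8+1)\ge-2\varepsilon$ from cell $i$. If $q_i<1/3$, then $q_1,\dots,q_i<1/3$. By accepting only left, the minimizer exits in at most $3K$ steps in expectation, and the value is at most $-ci(1-3K/H)<-6\varepsilon$. So $q_i\ge1/3$ and $Z\ge K/8$.

Two $\varepsilon$-optimal strategies within distance less than $\rho<1/3$ at every state satisfy $|Z-Z'|\le6\rho$. Apply Lemma C.1 with $R=K/8$ and $\eta=6\rho$, and sum over $\lfloor N/(6K+3)\rfloor$ corridors as in Appendix C.2. ∎
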